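\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\uf}{\underline{f}}
\newcommand{\uz}{\underline{z}}
\newcommand{\km}{\kappa_\mu}
\DeclareMathOperator{\core}{core}

\title{Near-Minimax Regret for Combinatorial Allocation Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching platform has to learn which pairs match well while keeping all of its providers
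satisfied. Combinatorial Allocation Bandits (CAB) model this task. In each of $T$ rounds, $N$ users
are assigned to $K$ arms, feedback follows a $d$-dimensional generalized linear model, and each arm
earns a concave function, bounded by $M$, of its expected number of matches. The known approximate
regret bound is $\tO(\km^{-1}(d\sqrt{NT}+dN))$, where $\km$ is the smallest slope of the link
function. Under the same assumptions, and with $O(\log T)$ calls per round to an approximate
submodular welfare oracle, we obtain $\tO(\sqrt{d\cV T\log K}+dN+\km^{-1}d^2)$. The variance
parameter $\cV$ is always $O(N)$, and is $O(\min\{N,KM\})$ for binary feedback. The leading term
thus gains a factor $\sqrt d$, is free of $\km$, and stops growing polynomially in $N$ once the
arms can saturate. For logistic feedback and every satisfaction function, we prove a lower bound on
the standard regret that matches this term up to logarithmic factors when the horizon and the
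parameter radius are large enough. The main tools are a layered search that works without arm
elimination and a counting lemma for samples of high leverage.
\end{abstract}

\section{Introduction}

Recommender systems learn from the outcomes of their own decisions, and contextual bandits are the
usual model for this process. On a job-matching platform, however, the total number of matches is a
poor objective. A company with more applicants than it can interview gains little from another one,
while a company with none may leave.

\citet{shibukawa} introduced Combinatorial Allocation Bandits (CAB) to capture this effect. The
learner assigns $N$ users to $K$ arms per round, observes feedback from a generalized linear model
(GLM), and maximizes the total arm satisfaction, a concave function of each arm's expected number
of matches. Their main theorem states that an upper confidence bound algorithm, CAB-UCB, equipped
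with an $\alpha$-approximate oracle, has $\alpha$-approximate regret
\begin{equation}\label{eq:old}
\tO\bigl(\km^{-1}L_rL_\mu D\,(d\sqrt{NT}+dN)\bigr).
\end{equation}
Here $L_r$ and $L_\mu$ are Lipschitz constants and $D$ bounds the norm of the parameter.

The rate $d\sqrt{NT}$ agrees with the lower bound of \citet{takemura} for combinatorial linear
bandits. There are nevertheless three reasons to doubt that it describes CAB. That lower bound uses
$2^d$ distinct feature vectors per choice, whereas a user in CAB has $K$ options. Its reward is
linear, whereas a saturated arm is insensitive to estimation errors. Finally, it does not explain
the factor $\km^{-1}$, which is exponential in $D$ for logistic feedback. \citet{shibukawa} leave
the reduction of this factor as an open direction.

One route to a better bound is the layered elimination of \citet{auer} and \citet{chu}, which gives
$\sqrt d$ dependence for finitely many actions. It requires optimization over the actions that have
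not been eliminated. CAB has $K^N$ actions, and even unconstrained optimization over them is
NP-hard. Another route is variance-adaptive optimism \citep{liu25}, which is compatible with
approximate oracles and removes $\km$ from the leading term, but remains linear in $d$.

\subsection{Our contributions}

First, we give an algorithm, CAB-Sup, whose approximate regret is
\begin{equation}\label{eq:new}
\tO\Bigl(\sqrt{d\,d_K\,\cV T}+d\min\{N,KM\}+\km^{-1}d^2\Bigr),
\qquad d_K=\min\{d,\log(eK)\},
\end{equation}
when $L_r$, $L_\mu$, and the largest mean feedback are treated as constants
(Theorem~\ref{thm:main}). The parameter $\cV$ measures the sensitivity of the satisfaction to
feedback noise. It is at most $L_r^2L_\mu N$, and also at most $L_rKM$ for feedback in $[0,1]$. We
add no assumption to those of \citet{shibukawa}. In particular, we assume neither self-concordance
nor diversity of the contexts. To our knowledge, a leading term of order $\sqrt d$ with logarithmic
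dependence on $K$ was not known under an approximate oracle, even for linear feedback.

Second, we prove a lower bound for every link and every satisfaction function
(Theorem~\ref{thm:lower}). For logistic feedback, it determines the minimax regret for large $T$
and $D$, up to logarithmic factors, as an explicit function of the satisfaction function
(Corollary~\ref{cor:minimax}). For the capped satisfaction $\min\{x,M\}$ with $M\ge1$, used in the
experiments of \citet{shibukawa}, this rate is $\sqrt{dT\min\{N,KM\}}$.

Third, a change of the bonus gives a bound in terms of the variances of the chosen pairs
(Theorem~\ref{thm:var}). Already for $N=1$, it improves both terms of the recent bound of
\citet{bae} for $K$-armed logistic bandits. Table~\ref{tab:compare} compares the results, and
Appendix~\ref{app:related} discusses related work.

\begin{table}[t]
\centering\small
\caption{Regret bounds without context diversity, omitting constants and logarithmic factors
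(including $\log K$). $B_v$ is a variance-modulated smoothness coefficient, and
$\Sigma_T^\ast\le T/4$ is the total variance of the optimal arms.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
 & Feedback & Actions & Regret\\
\midrule
\citet{takemura} & linear & approximate oracle & $d\sqrt{NT}+dN$\\
\citet{liu25} & logistic & approximate oracle & leading term $d\sqrt{NT}$ or $B_vd\sqrt T$\\
\citet{shibukawa} & GLM & approximate oracle & $\km^{-1}(d\sqrt{NT}+dN)$\\
Theorem~\ref{thm:main} & GLM & approximate oracle & $\sqrt{d\cV T}+d\min\{N,KM\}+\km^{-1}d^2$\\
\midrule
\citet{bae} & logistic & $N=1$ & $\km^{-1}\sqrt{dT}+\km^{-5/2}d^{5/2}$\\
Theorem~\ref{thm:var} & logistic & $N=1$ & $\sqrt{d\Sigma_T^\ast}+\km^{-1}d^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical challenges}

Confidence intervals without a factor $\sqrt d$ require a design that is independent of the noise.
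Following \citet{auer}, we split the data into levels, so that the design of a level depends only
on feedback from lower levels. We replace elimination by one oracle call per level. The objective
is the pessimistic value from the preceding level plus a bonus from the current level, so it is
still a monotone submodular welfare objective. With an exact oracle, a small bonus at the output
implies that the optimal allocation is well estimated. This fails for an approximate oracle. We
show that whenever it fails, the output already attains an $\alpha$ fraction of the optimum, and
can replace the optimal allocation as the comparator at later levels (Lemma~\ref{lem:search}).

The second difficulty comes from the link function. Sharp pointwise bounds for the maximum
likelihood estimator (MLE) require \emph{every} sample to have small leverage \citep{jun}. A sample
collected because its direction was unexplored has large leverage, and the adversary need not show
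that direction again. We therefore use only the largest subset of the exploration samples in which
all leverages are small. The usual elliptical potential argument cannot count the exploration
samples, because a new sample may not enter this subset. We count them with a truncated
log-determinant potential instead (Lemma~\ref{lem:core}).

\section{Preliminaries}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $\|x\|_A=\sqrt{x^\top Ax}$, and $\Pi$ for the set of maps
$[N]\to[K]$. A dot denotes a derivative, and for a concave function it denotes the right
derivative. In our bounds, $\tO$ hides polylogarithmic factors in $N$, $T$, $1/\delta$,
$L_\mu D^2$, and $L_\mu/\km$. The dependence on $K$ is shown.

\subsection{Generalized linear models}

For $z\in\R$, let $P_z(dy)=\exp(yz-m(z))\,\nu(dy)$ be a known natural exponential family. The
function $m$ is smooth, and $P_z$ has mean $\mu(z)=\dot m(z)$ and variance $\dot\mu(z)$. The
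regularized MLE of samples $(x_j,y_j)$ is the unique minimizer over $\R^d$ of
\begin{equation}\label{eq:mle}
\mathcal L(\theta)=\sum_j\bigl(m(x_j^\top\theta)-y_jx_j^\top\theta\bigr)
+\frac{\|\theta\|_2^2}{2D^2}.
\end{equation}

\subsection{Submodular welfare problem}

Let $r$ be nonnegative, concave, and nondecreasing, and let $p(i,a),b(i,a)\ge0$. As
\citet{shibukawa} observe, maximizing
\begin{equation}\label{eq:oracle}
\sum_{a\in[K]}r\Bigl(\sum_{i\in\pi^{-1}(a)}p(i,a)\Bigr)+\sum_{i\in[N]}b(i,\pi(i))
\end{equation}
over $\pi\in\Pi$ is a monotone submodular welfare problem. An \emph{$\alpha$-approximate oracle},
with $\alpha\in(0,1]$, returns an allocation whose value is at least $\alpha$ times the maximum of
\eqref{eq:oracle}. The greedy algorithm gives $\alpha=1/2$ \citep{lehmann}, and the algorithm of
\citet{vondrak} gives any $\alpha<1-1/e$ with high probability. We state our results for a
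deterministic oracle. For a randomized oracle, one conditions on its seeds and adds the probability
that some call fails.

\section{Combinatorial allocation bandits}\label{sec:problem}

\subsection{Problem setting}

An oblivious adversary fixes features $\phi_t(i,a)\in\R^d$ of norm at most $1$ and a parameter
$\theta^\ast$ of norm at most $D$. In round $t$, the learner sees the features of that round and
chooses $\pi_t\in\Pi$. With $x_t(i)=\phi_t(i,\pi_t(i))$, it then observes conditionally independent
feedback $y_t(i)\sim P_{x_t(i)^\top\theta^\ast}$ for $i\in[N]$. The satisfaction function
$r\colon\R_{\ge0}\to[0,M]$ is known, concave, nondecreasing, and $L_r$-Lipschitz. The reward and
the $\alpha$-approximate regret are
\[
f_t(\pi)=\sum_{a\in[K]}r\Bigl(\sum_{i\in\pi^{-1}(a)}\mu(\phi_t(i,a)^\top\theta^\ast)\Bigr),
\qquad
\cR_T^\alpha=\sum_{t=1}^T\Bigl(\alpha\max_{\pi\in\Pi}f_t(\pi)-f_t(\pi_t)\Bigr).
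\]
The standard regret is $\cR_T=\cR_T^1$. We call the argument of $r$ the \emph{load} of the arm. The
following is implied by the assumption on $\mu$ in \citet{shibukawa}, and its constants are known.

\begin{assumption}\label{asp}
The function $\mu$ is $L_\mu$-Lipschitz on $\R$. On $[-D,D]$, we have $\mu\ge0$ and
$\dot\mu\ge\km>0$.
\end{assumption}

Throughout, $R>0$ is any constant such that
\begin{equation}\label{eq:sc}
|\ddot\mu(z)|\le R\,\dot\mu(z)\qquad\text{for all }|z|\le D+1/R.
\end{equation}
One can take $R=1$ for logistic feedback and any $R>0$ for Gaussian feedback. Condition
\eqref{eq:sc} is not an extra assumption. \citet{liu24} discovered that exponential families with
light tails are self-concordant, and we use the following explicit form of this fact.

\begin{lemma}\label{lem:sc}
Under Assumption~\ref{asp}, condition \eqref{eq:sc} holds with $R=3\sqrt{L_\mu\log(eL_\mu/\km)}$.
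\end{lemma}

\subsection{Variance of the satisfaction}

Let $\rho=r(\mu(D))-r(0)$ and $\Delta=\min\{N\rho,KM\}$. By concavity,
\begin{equation}\label{eq:rho}
0\le r(S+p)-r(S)\le\rho\qquad\text{for all }S\ge0\text{ and }0\le p\le\mu(D).
\end{equation}
Thus one user contributes at most $\rho\le\min\{L_r\mu(D),\Delta\}$, and
$0\le f_t-Kr(0)\le\Delta$. Our leading term depends on
\[
\cV=\sup_{\pi\in\Pi,\ z\in[-D,D]^N}\ \sum_{a\in[K]}
\dot r\Bigl(\sum_{i\in\pi^{-1}(a)}\mu(z_i)\Bigr)^2\sum_{i\in\pi^{-1}(a)}\dot\mu(z_i).
\]
This is the largest variance of the linearized reward when each mean is replaced by one
observation. Any upper bound on $\cV$ may be used in its place, both in the algorithm and in the
guarantee.

\begin{proposition}\label{prop:V}
We always have $\cV\le L_r^2L_\mu N$. If the feedback lies in $[0,c]$, then $\cV\le cL_rKM$. For
logistic feedback, $\cV\le2\Lambda$, where
\[
\Lambda=N\sup_{0<p\le1}p\,\dot r(qp)^2,\qquad q=\lceil N/K\rceil.
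\]
\end{proposition}

Lemma~\ref{lem:sc} and Proposition~\ref{prop:V} are proved in Appendix~\ref{app:setting}.

\section{Algorithm and theoretical results}

\subsection{Layered algorithm}\label{sec:alg}

CAB-Sup (Algorithm~\ref{alg}) has levels $0,\dots,J$ and tuning parameters $\tau$, $\beta$,
$\gamma$, and $\epsilon_0,\dots,\epsilon_J$, which are listed in Appendix~\ref{app:notation}. Level
$s$ holds a set $A^s$ of exploration samples and a set $\Psi^s$ of ordinary samples. Each
observation is stored in exactly one set, and $\Psi^0$ stays empty.

\paragraph{Cores}
We refer to samples by their feature vectors, counted with multiplicity. For a finite set $X$ of
samples, let
\[
V(X)=\frac{1}{\km D^2}I+\sum_{x\in X}xx^\top .
\]
We say that $X$ \emph{covers} a vector $x$ if $\|x\|_{V(X)^{-1}}^2\le\tau$, and that $X$ is
\emph{self-covering} if it covers each of its members. Enlarging a set preserves coverage, so a
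union of self-covering sets is self-covering. Hence $X$ has a largest self-covering subset
$\core(X)$, which can only grow with $X$. It is computed by repeatedly deleting a member that the
current set does not cover.

\paragraph{Objectives}
In round $t$, let $C_t^s=\core(A^s)$, and let $\bar\theta_t^s$ be the regularized MLE of
$C_t^s\cup\Psi^s$. A user $i$ is \emph{regular} if every $C_t^s$ covers every $\phi_t(i,a)$. Level
$0$ supplies variance estimates $\hat v_t$, which weight the design matrices $Q_t^s$ of the other
levels. For a regular user $i$ and $x=\phi_t(i,a)$, define
\begin{gather*}
\hat v_t(i,a)=\tfrac12\dot\mu(x^\top\bar\theta_t^0),\qquad
w_t^s(i,a)=\min\Bigl\{\frac1{2R},\ \beta\|x\|_{(Q_t^s)^{-1}}\Bigr\},\\
\uz_t^s(i,a)=\max\bigl\{-D,\ x^\top\bar\theta_t^s-w_t^s(i,a)\bigr\}.
\end{gather*}
For an irregular user, set $\uz_t^s(i,a)=-D$. Let $\uf_t^0\equiv Kr(0)$. For $s\ge1$, the
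pessimistic value and the bonus are
\begin{gather}
\uf_t^s(\pi)=\sum_{a\in[K]}r\Bigl(\sum_{i\in\pi^{-1}(a)}\mu(\uz_t^s(i,a))\Bigr),\notag\\
g_t^s(\pi)=\gamma W_t^s(\pi),\qquad
W_t^s(\pi)=\sum_{i\text{ regular}}\hat v_t(i,\pi(i))\,\|\phi_t(i,\pi(i))\|^2_{(Q_t^s)^{-1}}.
\label{eq:bonus}
\end{gather}
The objective at level $s$ is $U_t^s=\uf_t^{s-1}+4g_t^s$. It has the form \eqref{eq:oracle}, and it
does not use the feedback stored at level $s$.

\begin{algorithm}[t]
\caption{CAB-Sup (all ties are broken by a fixed order)}\label{alg}
\begin{algorithmic}[1]
\State $A^s\gets\varnothing$, $\Psi^s\gets\varnothing$, and $Q_1^s\gets D^{-2}I$ for $s=0,\dots,J$.
\For{$t=1,\dots,T$}
  \State Compute $C_t^s$ and $\bar\theta_t^s$ for all $s$.
  \State For each irregular $i$, let $(j_i,a_i)$ be the first pair such that $C_t^{j_i}$ does not
         cover $\phi_t(i,a_i)$.
  \For{$s=1,\dots,J$}
    \State Call the oracle for $U_t^s$.
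    \State Let $\pi_t^s$ maximize $U_t^s$ among the oracle's output and
           $\pi_t^1,\dots,\pi_t^{s-1}$.
    \State If $g_t^s(\pi_t^s)>\epsilon_s$ or $s=J$, set $s_t\gets s$ and leave the inner loop.
  \EndFor
  \State Play $\pi_t(i)=\pi_t^{s_t}(i)$ for regular $i$ and $\pi_t(i)=a_i$ for irregular $i$.
  \State Store $(x_t(i),y_t(i))$ in $\Psi^{s_t}$ if $i$ is regular and in $A^{j_i}$ otherwise.
  \State $Q_{t+1}^s\gets Q_t^s+\mathbf 1[s=s_t]\sum_{i\text{ regular}}
         \hat v_t(i,\pi_t(i))\,x_t(i)x_t(i)^\top$ for all $s$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Regret analysis}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. Under Assumption~\ref{asp}, Algorithm~\ref{alg} makes at most
$\lceil\log_2(2T)\rceil$ oracle calls per round and, with probability at least $1-\delta$,
satisfies
\[
\cR_T^\alpha=\tO\Bigl(\sqrt{d\,d_K\,\cV T}+d\Delta+\km^{-1}\rho R^2d^2\Bigr).
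\]
\end{theorem}

Appendix~\ref{app:upper} contains the version with explicit constants and its proof. Together with
Lemma~\ref{lem:sc}, the theorem gives \eqref{eq:new}. For Gaussian feedback, the last term can be
dropped by taking $R$ small.

The term of order $d^2$ causes no loss at short horizons. Since $\cR_T^\alpha\le\rho NT$, it can be
replaced by $\min\{\rho NT,\km^{-1}\rho R^2d^2\}\le\rho Rd\sqrt{NT/\km}$. For constant $L_r$,
$L_\mu$, and $\mu(D)$, the regret is therefore $\tO(\km^{-1/2}d\sqrt{NT}+dN)$ for all values of
$d$, $N$, $K$, $T$, and $\km$, so its dependence on these five quantities is never worse than in
\eqref{eq:old}. The dependence on $\mu(D)$, which \eqref{eq:old} does not have, comes from bounding
the cost of exploration by $\rho$ per user.

\subsection{Variance-dependent variant}\label{sec:var}

The parameter $\cV$ is a worst case over the instances. To adapt to the variances actually
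encountered, we replace the bonus in \eqref{eq:bonus} by
\begin{equation}\label{eq:bonus2}
g_t^s(\pi)=14L_r\beta\sum_{i\text{ regular}}\hat v_t(i,\pi(i))\,
\|\phi_t(i,\pi(i))\|_{(Q_t^s)^{-1}}.
\end{equation}

\begin{theorem}\label{thm:var}
Let $\Sigma_T=\sum_{t,i}\dot\mu(x_t(i)^\top\theta^\ast)$. With probability at least $1-\delta$,
this variant satisfies
\[
\cR_T^\alpha=\tO\Bigl(L_r\sqrt{d\,d_K\,\Sigma_T}+d\Delta+\km^{-1}\rho R^2d^2\Bigr).
\]
In particular, consider $K$-armed logistic bandits, that is, $N=1$, $r(x)=\min\{x,1\}$, and
$\alpha=1$. With $\Sigma_T^\ast=\sum_t\dot\mu(\max_a\phi_t(1,a)^\top\theta^\ast)$, we have
$\cR_T=\tO(\sqrt{d\,d_K\,\Sigma_T^\ast}+\km^{-1}d^2)$ on the same event.
\end{theorem}

The proof is also in Appendix~\ref{app:upper}.

\subsection{Lower bound}\label{sec:lower}

The next bound holds for any link satisfying Assumption~\ref{asp} and any satisfaction function.
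Recall that $q=\lceil N/K\rceil$.

\begin{theorem}\label{thm:lower}
Let $d,K\ge2$ and $|z|\le D/2$. Suppose that $T\ge d$ and $\dot\mu(z)NT\ge4R^2d+7d^2/D^2$. For
every algorithm, there are contexts and a parameter $\theta^\ast$ such that
\[
\E[\cR_T]\ge\tfrac1{46}\,\dot r(q\mu(z))\sqrt{\dot\mu(z)\,dNT}.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Consider logistic feedback, $d,K\ge2$, and any nonconstant $r$. Choose $p_0\in(0,1]$ with
$Np_0\dot r(qp_0)^2\ge\Lambda/2$, and suppose that
\[
D\ge2\log\frac2{p_0},\qquad
T\ge\max\Bigl\{d,\ \frac{24d^2}{p_0N},\ \frac{d(\Delta+\rho d/\km)^2}{\Lambda}\Bigr\}.
\]
Then the minimax value of $\E[\cR_T]$ lies between $\frac1{131}\sqrt{d\Lambda T}$ and
$\tO(\sqrt{d\,d_K\,\Lambda T})$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}. For $r(x)=\min\{x,M\}$ with $M\ge1$, we
have $\Lambda=N\min\{1,M/q\}$, which is within a factor $2$ of $\min\{N,KM\}$. Taking
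$p_0=\frac12\min\{1,M/q\}$, the condition on $D$ becomes $D\ge2\log(4\max\{1,q/M\})$. Some
condition of this kind is necessary: if $\lfloor N/K\rfloor\mu(-D)\ge M$, a balanced allocation
saturates every arm and has no regret. For $r(x)=1-e^{-x}$, we have $\Lambda=N/(2eq)$, and the rate
is $\sqrt{dT\min\{N,K\}}$.

\section{Conclusions}

We reduced the leading term of the regret in CAB from $\km^{-1}d\sqrt{NT}$ to $\sqrt{d\cV T}$, up
to logarithmic factors, and proved a matching lower bound for logistic feedback. Several questions
remain. Our lower bound concerns the standard regret, and a smaller approximate regret may be
possible when $\alpha<1$. We do not know whether the term $\km^{-1}d^2$ is necessary. Our analysis
relies on the obliviousness of the contexts, which is part of the CAB model but is not needed for
self-normalized confidence bounds. Finally, CAB-Sup stores its samples, and a one-pass algorithm
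with the same regret would be of interest.

\begin{thebibliography}{99}\small

\bibitem[Abeille et~al.(2021)]{abeille}
M.~Abeille, L.~Faury, and C.~Calauz\`enes.
Instance-wise minimax-optimal algorithms for logistic bandits. In \emph{AISTATS}, 2021.

\bibitem[Auer(2002)]{auer}
P.~Auer. Using confidence bounds for exploitation-exploration trade-offs.
\emph{JMLR}, 3:397--422, 2002.

\bibitem[Bae and Lee(2026)]{bae}
S.~Bae and D.~Lee. Logistic bandits with $\tO(\sqrt{dT})$ regret without context diversity
assumptions. arXiv:2604.22161, 2026.

\bibitem[Chu et~al.(2011)]{chu}
W.~Chu, L.~Li, L.~Reyzin, and R.~E. Schapire.
Contextual bandits with linear payoff functions. In \emph{AISTATS}, 2011.

\bibitem[Dunagan and Vempala(2004)]{dunagan}
J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces.
\emph{Journal of Computer and System Sciences}, 68(2), 2004.

\bibitem[Edmonds(1970)]{edmonds}
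J.~Edmonds. Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem[Faury et~al.(2020)]{faury}
L.~Faury, M.~Abeille, C.~Calauz\`enes, and O.~Fercoq.
Improved optimistic algorithms for logistic bandits. In \emph{ICML}, 2020.

\bibitem[Jun et~al.(2021)]{jun}
K.-S. Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic
model and applications to bandits. In \emph{ICML}, 2021. arXiv:2011.11222.

\bibitem[Lee et~al.(2024)]{lee}
J.~Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with
applications to bandits. In \emph{NeurIPS}, 2024.

\bibitem[Lehmann et~al.(2001)]{lehmann}
B.~Lehmann, D.~Lehmann, and N.~Nisan.
Combinatorial auctions with decreasing marginal utilities. In \emph{EC}, 2001.

\bibitem[Li et~al.(2017)]{li}
L.~Li, Y.~Lu, and D.~Zhou.
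Provably optimal algorithms for generalized linear contextual bandits. In \emph{ICML}, 2017.

\bibitem[Liu et~al.(2024)]{liu24}
S.~Liu, A.~Ayoub, F.~Sentenac, X.~Tan, and C.~Szepesv\'ari. Almost free: Self-concordance in
natural exponential families and an application to bandits. In \emph{NeurIPS}, 2024.

\bibitem[Liu et~al.(2025)]{liu25}
X.~Liu, X.~Dai, X.~Wang, M.~Hajiesmaili, and J.~C.~S. Lui.
Combinatorial logistic bandits. In \emph{SIGMETRICS}, 2025. arXiv:2410.17075.

\bibitem[Merlis and Mannor(2019)]{merlis}
N.~Merlis and S.~Mannor. Batch-size independent regret bounds for the combinatorial multi-armed
bandit problem. In \emph{COLT}, 2019.

\bibitem[Qin and Zhang(2026)]{qin26}
H.~Qin and C.~Zhang. Optimal and efficient contextual combinatorial semi-bandits with general
function approximation. arXiv:2607.13686, 2026.

\bibitem[Qin et~al.(2014)]{qin14}
L.~Qin, S.~Chen, and X.~Zhu. Contextual combinatorial bandit and its application on diversified
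online recommendation. In \emph{SDM}, 2014.

\bibitem[Shibukawa et~al.(2026)]{shibukawa}
Y.~Shibukawa, K.~Tanaka, Y.~Saito, and S.~Ito.
Combinatorial allocation bandits with nonlinear arm utility. arXiv:2603.07005, 2026.

\bibitem[Takemura et~al.(2021)]{takemura}
K.~Takemura, S.~Ito, D.~Hatano, H.~Sumita, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi.
Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions.
In \emph{AAAI}, 2021.

\bibitem[Vondr\'ak(2008)]{vondrak}
J.~Vondr\'ak. Optimal approximation for the submodular welfare problem in the value oracle model.
In \emph{STOC}, 2008.

\bibitem[Zhang(2022)]{zhang22}
T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning.
\emph{SIAM Journal on Mathematics of Data Science}, 4(2), 2022.

\bibitem[Zhang et~al.(2025)]{zhang25}
Y.-J. Zhang, S.-A. Xu, P.~Zhao, and M.~Sugiyama. Generalized linear bandits: Almost optimal regret
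with one-pass update. In \emph{NeurIPS}, 2025.

\end{thebibliography}

\appendix

\section{Notations}\label{app:notation}

The table below defines the tuning parameters and the constants used in the proofs.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$J=\lceil\log_2(2T)\rceil$ & index of the last level\\
$\ell=\log(3(J+1)NT^2/\delta)$ & confidence exponent\\
$\Gamma=\log(e+L_\mu D^2NT/d)$ & log-determinant bound per dimension\\
$G=5\sqrt{2d+\ell}$ & bound on the norm of the score\\
$\beta=10\sqrt{\ell+\min\{2d,\log K\}}$ & pointwise confidence radius\\
$\tau=\min\{1,\km/(4RG)^2\}$ & leverage threshold\\
$\gamma=2\beta\sqrt{\cV T/(Jd\Gamma)}$ & weight of the bonus \eqref{eq:bonus}\\
$\eta=6\beta\sqrt{\cV Jd\Gamma/T}$ & slack; we set $\eta=0$ for the bonus \eqref{eq:bonus2}\\
$\epsilon_s=\eta+2^{-s}\Delta$ & stopping threshold of level $s$\\
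\bottomrule
\end{tabular}
\end{center}
Note that $J,\ell,\Gamma\ge1$, $\beta\le2G$, and $\epsilon_{s-1}\le2\epsilon_s$.

\section{Related work}\label{app:related}

\paragraph{Contextual Combinatorial Semi-bandits}
\citet{qin14} introduced the problem with linear feedback, and \citet{takemura} established the
rate $d\sqrt{NT}+dN$ when the number of base arms is unrestricted. The idea that variance-weighted
smoothness of the reward can remove the dependence on the action size is due to \citet{merlis}.
\citet{liu25} use it for logistic feedback, and $\sqrt{\cV}$ plays the role of their coefficient
$B_v$. For additive rewards and a finite function class $\mathcal F$, \citet{qin26} obtain a rate
of $\sqrt{kAT\log|\mathcal F|}$ with $A$ base arms and action size $k$. In CAB we have $k=N$ and
$A=NK$, so this rate is linear in $N$ and polynomial in $K$. The CAB model and its reduction to
submodular welfare are due to \citet{shibukawa}.

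\paragraph{Generalized Linear Bandits}
Self-concordance removes $\km^{-1}$ from the leading term and yields bounds of order
$d\sqrt{\Sigma_T^\ast}$ for $N=1$ \citep{faury,abeille,lee,zhang25}. Our passage from $\Sigma_T$ to
$\Sigma_T^\ast$ is the self-bounding argument of \citet{abeille}. For finitely many arms,
\citet{li} and \citet{jun} obtain $\sqrt d$ dependence from i.i.d.\ contexts with a
well-conditioned covariance. Lemma~\ref{lem:mle} is a version of the fixed-design bound of
\citet{jun} for regularized estimators and general links. \citet{bae} remove the diversity
assumption through sample splitting and a Newton step, at the price of a factor $\km^{-1}$ in the
leading term. These three algorithms enumerate and eliminate arms.

\paragraph{Techniques}
Splitting the data into levels to gain independence is due to \citet{auer}. Trading a confidence
width for a squared width plus a constant is a standard use of the AM--GM inequality, as in
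\citet{zhang22}. Deleting high-leverage points until none remains is the offline outlier removal
procedure of \citet{dunagan}. The potential in Lemma~\ref{lem:core} is the convolution of a
submodular function with a modular one \citep{edmonds}. We have not seen the online count in
Lemma~\ref{lem:core} or the search in Lemma~\ref{lem:search} elsewhere. The lower bound combines
the block construction of \citet{chu} with a linearization of the satisfaction at balanced
allocations.

\section{Details of Section~\ref{sec:problem}}\label{app:setting}

\begin{proof}[Proof of Lemma~\ref{lem:sc}]
Since $\km>0$, the measure $\nu$ is not a point mass, so $\dot\mu>0$ on $\R$. Let
$\psi=\log\dot\mu$. Expressing the variance through two independent copies gives
\[
\psi(z)+2m(z)=\log\iint\tfrac12(y-y')^2e^{z(y+y')}\,\nu(dy)\,\nu(dy').
\]
The right side is convex by H\"older's inequality, so $\ddot\psi\ge-2\dot\mu\ge-2L_\mu$. Hence, for
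all $z$ and $h$,
\[
\log L_\mu\ge\psi(z+h)\ge\psi(z)+\dot\psi(z)h-L_\mu h^2.
\]
Let $u=\sqrt{1+\log L_\mu-\psi}\ge1$. Taking $h=\dot\psi(z)/(2L_\mu)$ yields
$|\dot\psi|\le2\sqrt{L_\mu}\,u$, and so $|\dot u|=|\dot\psi|/(2u)\le\sqrt{L_\mu}$. On $[-D,D]$ we
have $u\le u_0:=\sqrt{\log(eL_\mu/\km)}$. For $R=3\sqrt{L_\mu}\,u_0$ and $|z|\le D+1/R$, it follows
that $u(z)\le u_0+1/(3u_0)\le4u_0/3$. Therefore
$|\ddot\mu(z)|/\dot\mu(z)=|\dot\psi(z)|\le\frac83\sqrt{L_\mu}\,u_0\le R$.
\end{proof}

We will use \eqref{eq:sc} mostly in its integrated form
\begin{equation}\label{eq:ratio}
\dot\mu(z')\le e^{R|z-z'|}\dot\mu(z)\qquad\text{for }|z|,|z'|\le D+1/R.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
The first bound follows from $\dot r\le L_r$ and $\dot\mu\le L_\mu$. For feedback in $[0,c]$, we
have $\dot\mu\le c\mu$, so an arm with load $S$ contributes at most $cS\dot r(S)^2$ to $\cV$.
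Concavity gives $S\dot r(S)\le r(S)-r(0)\le M$, which proves the second bound.

For logistic feedback, consider an arm with $n_a\ge1$ users and load $S\le n_a$. Put
$k_a=\lceil n_a/q\rceil$ and $p=S/(k_aq)\in(0,1]$. Since $\dot r$ is nonincreasing,
\[
S\dot r(S)^2\le k_aq\,p\,\dot r(qp)^2\le(n_a+q-1)\Lambda/N.
\]
Summing over the arms and using $K(q-1)<N$ gives $\cV\le2\Lambda$.
\end{proof}

\section{Details of Sections~\ref{sec:alg} and \ref{sec:var}}\label{app:upper}

\subsection{Technical lemmas}

The lemmas in this subsection apply to both bonuses. The first one counts the exploration samples.

\begin{lemma}\label{lem:core}
Let $X_1=\varnothing$ and $X_{t+1}=X_t\cup B_t$, where $B_t$ consists of at most $N$ new samples of
norm at most $1$, none of which is covered by $\core(X_t)$. Then
\[
\sum_{t=1}^T\min\{1,\tau|B_t|\}\le4d\Gamma .
\]
\end{lemma}

\begin{proof}
Define
\[
\Phi(X)=\min_{C\subseteq X}\Bigl\{\log\det\bigl(\km D^2\,V(C)\bigr)
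+\frac\tau2|X\setminus C|\Bigr\}.
\]
If $X\subseteq X'$ and $C'$ is a minimizer for $X'$, the choice $C=C'\cap X$ shows that
$\Phi(X)\le\Phi(X')$. We have $\Phi(\varnothing)=0$. The choice $C=X_{T+1}$ and the
trace--determinant inequality give $\Phi(X_{T+1})\le d\log(1+\km D^2NT/d)\le d\Gamma$.

Fix $t$, and choose $B\subseteq B_t$ of size $\min\{|B_t|,\lfloor1/\tau\rfloor\}$. Let $C$ be a
minimizer for $X_t\cup B$. We claim that $C\cap B=\varnothing$. Removing a member $x$ from $C$
cannot decrease the objective, so the matrix determinant lemma gives
\[
\|x\|_{V(C)^{-1}}^2\le-\log\bigl(1-\|x\|^2_{V(C)^{-1}}\bigr)
=\log\frac{\det V(C)}{\det V(C\setminus\{x\})}\le\frac\tau2\qquad\text{for all }x\in C.
\]
Since $xx^\top\preceq\|x\|^2_{V(C)^{-1}}V(C)$ and $\tau|B|\le1$, we obtain
\[
V(C\cap X_t)=V(C)-\sum_{x\in C\cap B}xx^\top\succeq\tfrac12V(C).
\]
Thus $C\cap X_t$ covers every member of $C$. In particular, it is self-covering, so it is contained
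in $\core(X_t)$. Hence $\core(X_t)$ covers every member of $C$, which proves the claim.

As $C\subseteq X_t$, we conclude that
\[
\Phi(X_{t+1})\ge\Phi(X_t\cup B)\ge\Phi(X_t)+\tfrac\tau2|B|
\ge\Phi(X_t)+\tfrac14\min\{1,\tau|B_t|\},
\]
where the last step uses $\tau\lfloor1/\tau\rfloor\ge1/2$ for $\tau\le1$. Summing over $t$
completes the proof.
\end{proof}

The next lemma is a pointwise confidence bound for a fixed design with small leverages.

\begin{lemma}\label{lem:mle}
Let $x_1,\dots,x_n$ be deterministic vectors of norm at most $1$. Put $z_j=x_j^\top\theta^\ast$,
$v_j=\dot\mu(z_j)$, and $H=D^{-2}I+\sum_jv_jx_jx_j^\top$, and suppose that
$\|x_j\|_{H^{-1}}\le1/(4RG)$ for all $j$. Let $\bar\theta$ be the regularized MLE of independent
observations $y_j\sim P_{z_j}$, and let $\mathcal X$ be a deterministic set of at most $NK$
vectors. With probability at least $1-(1+2n+2N)e^{-\ell}$,
\[
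|x^\top(\bar\theta-\theta^\ast)|\le\beta\|x\|_{H^{-1}}\qquad\text{for all }x\in\mathcal X.
\]
\end{lemma}

\begin{proof}
Let $Z_0=\sum_j(y_j-\mu(z_j))x_j$ and $Z=Z_0-D^{-2}\theta^\ast=-\nabla\mathcal L(\theta^\ast)$.
Note that $\|Z-Z_0\|_{H^{-1}}\le1$.

First, we bound the noise. For $|\xi|\le1/R$, \eqref{eq:ratio} gives
\[
\log\E\,e^{\xi(y_j-\mu(z_j))}=m(z_j+\xi)-m(z_j)-\xi\mu(z_j)
\le v_j\xi^2\int_0^1(1-c)e^c\,dc\le v_j\xi^2 .
\]
For a fixed $x$ with $\|x\|_{H^{-1}}=1$, the coefficients $c_j=x^\top H^{-1}x_j$ satisfy
$|c_j|\le1/(4RG)$ and $\sum_jv_jc_j^2\le1$. The Chernoff bound with parameter $\sqrt k\le4G$
therefore shows that, for every fixed $x$,
\begin{equation}\label{eq:tail}
\P\bigl(x^\top H^{-1}Z_0>2\sqrt k\,\|x\|_{H^{-1}}\bigr)\le e^{-k}
\qquad\text{for }0<k\le2d+\ell.
\end{equation}
Apply \eqref{eq:tail} with $k=2d+\ell$ to a $1/2$-net of the unit sphere of $\|\cdot\|_{H^{-1}}$
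with at most $5^d\le e^{2d}$ points, and with $k=\ell$ to each $\pm x_j$. If $\log K<2d$, apply it
also with $k=\ell+\log K$ to $\pm x$ for each $x\in\mathcal X$. With the probability stated in the
lemma, we obtain
\begin{gather}
\|Z\|_{H^{-1}}\le4\sqrt{2d+\ell}+1\le G,\qquad
|x_j^\top H^{-1}Z|\le3\sqrt\ell\,\|x_j\|_{H^{-1}}\quad\text{for all }j,\label{eq:ev1}\\
|x^\top H^{-1}Z|\le3\sqrt{\ell+\log K}\,\|x\|_{H^{-1}}
\quad\text{for all }x\in\mathcal X,\text{ if }\log K<2d.\label{eq:ev2}
\end{gather}

Second, we localize the estimator. If $\|u\|_H=2G$, then $|x_j^\top u|\le1/(2R)$ for all $j$. By
\eqref{eq:ratio} and \eqref{eq:ev1},
\begin{align*}
u^\top\nabla\mathcal L(\theta^\ast+u)
&=\sum_j\bigl(\mu(z_j+x_j^\top u)-\mu(z_j)\bigr)x_j^\top u+D^{-2}\|u\|_2^2-u^\top Z\\
&\ge4e^{-1/2}G^2-2G^2>0.
\end{align*}
Since $\mathcal L$ is convex, $\bar u=\bar\theta-\theta^\ast$ satisfies $\|\bar u\|_H\le2G$. If
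$\log K\ge2d$, then $\beta=2G$, and the lemma follows from the Cauchy--Schwarz inequality.

Third, suppose that $\log K<2d$. Let $E=\max_j|x_j^\top\bar u|\le1/(2R)$, with $E=0$ if $n=0$. The
optimality condition for $\bar\theta$ reads
\[
H\bar u=Z-\sum_jb_jx_j,\qquad b_j=\mu(z_j+x_j^\top\bar u)-\mu(z_j)-v_jx_j^\top\bar u .
\]
Taylor's theorem, \eqref{eq:sc}, and \eqref{eq:ratio} give
$|b_j|\le\frac12e^{1/2}Rv_j(x_j^\top\bar u)^2\le REv_j|x_j^\top\bar u|$. By the Cauchy--Schwarz
inequality, every $x\in\R^d$ thus satisfies
\begin{equation}\label{eq:boot}
|x^\top\bar u|\le|x^\top H^{-1}Z|+RE\sum_jv_j|x_j^\top\bar u|\,|x_j^\top H^{-1}x|
\le|x^\top H^{-1}Z|+2RGE\,\|x\|_{H^{-1}}.
\end{equation}
Taking $x=x_j$ and using \eqref{eq:ev1} gives $E\le(3\sqrt\ell+2RGE)/(4RG)$, that is,
$2RGE\le3\sqrt\ell$. Now \eqref{eq:ev2} and \eqref{eq:boot} yield
$|x^\top\bar u|\le6\sqrt{\ell+\log K}\,\|x\|_{H^{-1}}\le\beta\|x\|_{H^{-1}}$ for all
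$x\in\mathcal X$.
\end{proof}

We next check that Lemma~\ref{lem:mle} applies to each level of the algorithm.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, the following holds for every round $t$, level $s$, regular
user $i$, and arm $a$, where $x=\phi_t(i,a)$:
\[
|x^\top(\bar\theta_t^s-\theta^\ast)|\le w_t^s(i,a),\qquad
\hat v_t(i,a)\le\dot\mu(x^\top\theta^\ast)\le4\hat v_t(i,a).
\]
\end{lemma}

\begin{proof}
Draw independent variables $Y^s(t,i,a)\sim P_{\phi_t(i,a)^\top\theta^\ast}$ for all $s,t,i,a$. When
user $i$ is assigned to arm $a$ in round $t$ and the sample is to be stored at level $s$, reveal
$Y^s(t,i,a)$. Both $a$ and $s$ are chosen before the feedback of round $t$, so this construction
has the correct law. Let $\mathcal G_s$ be the $\sigma$-algebra generated by the entire tables
$Y^0,\dots,Y^{s-1}$, with $\mathcal G_0$ trivial.

We claim that the indices $(t,i,a)$ of the samples stored at levels $0,\dots,s$ are
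$\mathcal G_s$-measurable. By induction on $t$, the indices in all the sets $A^j$, their cores, and
the sets of regular users depend on the contexts alone. This settles $s=0$. Let $s\ge1$, and note
that all the weights $\hat v_t$ are functions of $Y^0$. Suppose that the claim holds for the rounds
before $t$. Then $\bar\theta_t^j$ for $j<s$ and $Q_t^j$ for $j\le s$ are $\mathcal G_s$-measurable,
and hence so are $g_t^j$ and $U_t^j$ for $1\le j\le s$. These functions determine whether
$s_t\le s$ and, if so, the values of $s_t$ and $\pi_t$. This proves the claim for round $t$.

Fix $s$ and $t$, and condition on $\mathcal G_s$. The samples in $C_t^s\cup\Psi^s$ at the start of
round $t$ now form a fixed design. Their responses are distinct entries of $Y^s$, which is
independent of $\mathcal G_s$. Let $H_t^s$ be the matrix $H$ of Lemma~\ref{lem:mle} for this
design, so that $H_t^s\succeq\km V(C_t^s)$. The core $C_t^s$ covers its own members. It covers the
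members of $\Psi^s$, because they were covered when stored and cores only grow. It also covers the
features of the currently regular users. Each of these vectors therefore satisfies
\[
\|x\|_{(H_t^s)^{-1}}\le\sqrt{\tau/\km}\le1/(4RG).
\]
Apply Lemma~\ref{lem:mle} with $\mathcal X$ equal to the set of features of the regular users.
Since $n\le N(T-1)$, it fails with probability at most $3NTe^{-\ell}$. By a union bound over the
$(J+1)T$ pairs $(s,t)$, with probability at least $1-\delta$, all such features satisfy
\begin{equation}\label{eq:ci}
|x^\top(\bar\theta_t^s-\theta^\ast)|\le\beta\|x\|_{(H_t^s)^{-1}}\le1/(2R).
\end{equation}
For $s=0$, \eqref{eq:ci} and \eqref{eq:ratio} show that $\dot\mu(x^\top\bar\theta_t^0)$ is within a
factor $e^{1/2}<2$ of $\dot\mu(x^\top\theta^\ast)$. This proves the bounds on $\hat v_t$ in all
rounds. They imply $Q_t^s\preceq H_t^s$, and \eqref{eq:ci} then gives the remaining assertion.
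\end{proof}

From now on, we work on the event of Lemma~\ref{lem:good}. Let $F_t$ be obtained from $f_t$ by
replacing $\phi_t(i,a)^\top\theta^\ast$ with $-D$ for every irregular user $i$ and every arm $a$.
The bonus controls the error of the pessimistic value with respect to $F_t$.

\begin{lemma}\label{lem:width}
For all $t$ and $\pi$, we have $0\le F_t(\pi)-\uf_t^0(\pi)\le\epsilon_0$ and
\[
0\le F_t(\pi)-\uf_t^s(\pi)\le\eta+g_t^s(\pi)\le\epsilon_s+g_t^s(\pi)\qquad\text{for }s\in[J].
\]
\end{lemma}

\begin{proof}
The first claim holds because $0\le F_t-Kr(0)\le\Delta\le\epsilon_0$. For the second, fix $t$, $s$,
and $\pi$. We use the subscript $i$ for quantities evaluated at $(i,\pi(i))$, and let $z_i$ be the
natural parameter used in $F_t(\pi)$. Irregular users have $z_i=\uz_i=-D$. For regular users,
Lemma~\ref{lem:good} gives $\uz_i\in[-D,D]$ and $0\le z_i-\uz_i\le2w_i\le1/R$. Integrating
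\eqref{eq:ratio}, we find that $\delta_i=\mu(z_i)-\mu(\uz_i)$ satisfies
\begin{equation}\label{eq:delta}
0\le\delta_i\le2(e-1)\,w_i\min\{\dot\mu(z_i),\dot\mu(\uz_i)\}.
\end{equation}
Let $S_a$ be the load of arm $a$ in $\uf_t^s(\pi)$. Since $r$ is nondecreasing and concave,
\[
0\le F_t(\pi)-\uf_t^s(\pi)\le\sum_{i\text{ regular}}\dot r(S_{\pi(i)})\,\delta_i .
\]

For the bonus \eqref{eq:bonus}, we use the Cauchy--Schwarz inequality, the definition of $\cV$ at
$(\pi,\uz)$, \eqref{eq:delta}, and $\dot\mu(z_i)\le4\hat v_i$. They bound the last sum by
\[
\Bigl(\cV\sum_{i\text{ regular}}\frac{\delta_i^2}{\dot\mu(\uz_i)}\Bigr)^{1/2}
\le\Bigl(16(e-1)^2\,\cV\sum_{i\text{ regular}}\hat v_iw_i^2\Bigr)^{1/2}
\le\sqrt{48\beta^2\cV\,W_t^s(\pi)}.
\]
As $48\beta^2\cV=4\eta\gamma$, this is at most $\eta+\gamma W_t^s(\pi)$. For the bonus
\eqref{eq:bonus2}, the sum is at most $8(e-1)L_r\sum_{i\text{ regular}}\hat v_iw_i\le g_t^s(\pi)$.
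\end{proof}

The following lemma is the replacement for elimination.

\begin{lemma}\label{lem:search}
In every round $t$, with $s=s_t$,
\[
\alpha\max_{\pi\in\Pi}F_t(\pi)-F_t(\pi_t^s)\le12\,g_t^s(\pi_t^s)+8\epsilon_J .
\]
\end{lemma}

\begin{proof}
We drop the index $t$. Let $\pi^\ast$ maximize $F$, and put $F^\ast=F(\pi^\ast)$. A \emph{witness}
for level $s$ is a pair $(\pi,\omega)$, equal either to $(\pi^\ast,\alpha)$ or to $(\pi^j,1)$ for
some $j<s$, such that
\[
\omega F(\pi)\ge\alpha F^\ast\qquad\text{and}\qquad
\omega\bigl(F(\pi)-\uf^{s-1}(\pi)\bigr)\le4\epsilon_{s-1}.
\]
For a witness of either kind, $U^s(\pi^s)\ge\omega U^s(\pi)$. This follows from the oracle
guarantee for the first kind, and from the comparison with earlier candidates for the second. Using
$F\ge\uf^{s-1}$ and $\epsilon_{s-1}\le2\epsilon_s$, we obtain
\begin{equation}\label{eq:witness}
F(\pi^s)+4g^s(\pi^s)\ge U^s(\pi^s)\ge\omega U^s(\pi)
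\ge\alpha F^\ast-8\epsilon_s+4\omega g^s(\pi).
\end{equation}

We show by induction that every level reached by the search has a witness. By
Lemma~\ref{lem:width}, $(\pi^\ast,\alpha)$ is a witness for level $1$. Suppose that $(\pi,\omega)$
is a witness for level $s$ and that the search continues, so that $g^s(\pi^s)\le\epsilon_s$.
\begin{itemize}
\item If $F(\pi^s)\ge\alpha F^\ast$, then $(\pi^s,1)$ is a witness for level $s+1$, because
Lemma~\ref{lem:width} gives $F(\pi^s)-\uf^s(\pi^s)\le2\epsilon_s$.
\item If $F(\pi^s)<\alpha F^\ast$, then \eqref{eq:witness} gives $\omega g^s(\pi)\le3\epsilon_s$.
By Lemma~\ref{lem:width} and $\omega\le1$, we have $\omega(F(\pi)-\uf^s(\pi))\le4\epsilon_s$. Thus
$(\pi,\omega)$ remains a witness for level $s+1$.
\end{itemize}
At the stopping level, \eqref{eq:witness} therefore yields
$\alpha F^\ast-F(\pi^s)\le4g^s(\pi^s)+8\epsilon_s$. The stopping rule ensures that
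$\epsilon_s<g^s(\pi^s)$ or $s=J$, and the lemma follows in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{theorem}[complete version of Theorem~\ref{thm:main}]\label{thm:full}
Run Algorithm~\ref{alg} with the bonus \eqref{eq:bonus} and the parameters of
Appendix~\ref{app:notation}. With probability at least $1-\delta$,
\[
\cR_T^\alpha\le96\,\beta\sqrt{Jd\Gamma\,\cV T}+Jd\Gamma\Bigl(14\Delta+\frac{16\rho}\tau\Bigr).
\]
\end{theorem}

This implies Theorem~\ref{thm:main}, since $\beta^2=O(\ell d_K)$, $\rho\le\Delta$, and
$1/\tau\le1+400R^2(2d+\ell)/\km$.

\begin{proof}
Let $n_t$ be the number of irregular users in round $t$. Write $g_t=g_t^{s_t}(\pi_t^{s_t})$ and
$W_t=W_t^{s_t}(\pi_t^{s_t})$. By \eqref{eq:rho}, removing a user costs at most $\rho$, and adding
one costs nothing. Since $\pi_t$ and $\pi_t^{s_t}$ agree on the regular users,
\[
\max_\pi f_t(\pi)\le\max_\pi F_t(\pi)+\rho n_t,\qquad
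f_t(\pi_t)\ge F_t(\pi_t^{s_t})-\rho n_t .
\]
By Lemma~\ref{lem:search}, the regret of round $t$ is at most $12g_t+2\rho n_t+8\epsilon_J$. It is
also at most $\Delta$. As $\epsilon_J\le\eta+\Delta/(2T)$,
\begin{equation}\label{eq:split}
\cR_T^\alpha\le\sum_{t=1}^T\min\{\Delta,12g_t\}+\sum_{t=1}^T\min\{\Delta,2\rho n_t\}
+8\eta T+4\Delta .
\end{equation}

We first bound the second sum. Let $B_t^s$ be the set of samples added to $A^s$ in round $t$, so
that $n_t=\sum_s|B_t^s|$. Applying Lemma~\ref{lem:core} to each of the $J+1\le2J$ levels gives
\begin{equation}\label{eq:explore}
\sum_{t=1}^T\min\{\Delta,2\rho n_t\}
\le\Bigl(\Delta+\frac{2\rho}\tau\Bigr)\sum_{s=0}^J\sum_{t=1}^T\min\{1,\tau|B_t^s|\}
\le8Jd\Gamma\Bigl(\Delta+\frac{2\rho}\tau\Bigr).
\end{equation}

For the first sum, recall that $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. Hence
$\det Q_{t+1}^{s_t}\ge(1+W_t)\det Q_t^{s_t}$. Moreover, $\hat v_t\le L_\mu$ implies
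$\log\det(D^2Q_{T+1}^s)\le d\Gamma$ for each $s\in[J]$. Since $\min\{1,W\}\le2\log(1+W)$ for
$W\ge0$,
\begin{equation}\label{eq:potential}
\sum_{t=1}^T\min\{1,W_t\}\le2Jd\Gamma .
\end{equation}
As $g_t=\gamma W_t$, the first sum in \eqref{eq:split} is at most $2Jd\Gamma(\Delta+12\gamma)$.
Finally, $24Jd\Gamma\gamma=8\eta T=48\beta\sqrt{Jd\Gamma\cV T}$ and $4\Delta\le4Jd\Gamma\Delta$.
Adding the terms proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

\begin{proof}
Inequalities \eqref{eq:split}--\eqref{eq:potential} hold for the bonus \eqref{eq:bonus2} as well,
now with $\eta=0$. Let $\sigma_t=\sum_i\dot\mu(x_t(i)^\top\theta^\ast)$. The Cauchy--Schwarz
inequality and Lemma~\ref{lem:good} give $g_t\le14L_r\beta\sqrt{\sigma_tW_t}$. Treating $W_t>1$ and
$W_t\le1$ separately, we obtain
\[
\min\{\Delta,12g_t\}\le\Delta\min\{1,W_t\}+168L_r\beta\sqrt{\sigma_t\min\{1,W_t\}}.
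\]
We sum over $t$ and apply the Cauchy--Schwarz inequality and \eqref{eq:potential}. With
\eqref{eq:split} and \eqref{eq:explore}, this gives
\[
\cR_T^\alpha\le c_1\sqrt{\Sigma_T}+c_2,\qquad
c_1=240L_r\beta\sqrt{Jd\Gamma},\qquad c_2=Jd\Gamma\Bigl(14\Delta+\frac{16\rho}\tau\Bigr),
\]
which is the first claim.

In the $K$-armed logistic case, $L_r=R=1$ and $\rho,\Delta\le1$, and the reward is
$\mu(x_t(1)^\top\theta^\ast)$. For $z\le z^\ast$, integrating $|\ddot\mu|\le\dot\mu$ gives
$\dot\mu(z)\le\dot\mu(z^\ast)+\mu(z^\ast)-\mu(z)$. Thus $\Sigma_T\le\Sigma_T^\ast+\cR_T$. Since
$c_1\sqrt{\cR_T}\le(c_1^2+\cR_T)/2$, we conclude that
$\cR_T\le2c_1\sqrt{\Sigma_T^\ast}+c_1^2+2c_2$. The second claim follows because $c_1^2=\tO(d^2)$
and $\km\le1/4$.
\end{proof}

\section{Details of Section~\ref{sec:lower}}\label{app:lower}

Call an allocation \emph{balanced} if every arm receives $\lfloor N/K\rfloor$ or $q$ users. The
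following lemma bounds the loss in satisfaction from below by a linear loss.

\begin{lemma}\label{lem:linear}
Suppose that the means $p(i,a)$ in round $t$ lie in $[0,p]$, and that a balanced allocation
$\pi^\circ$ has $p(i,\pi^\circ(i))=p$ for all $i$. Then every $\pi\in\Pi$ satisfies
\[
f_t(\pi^\circ)-f_t(\pi)\ge\dot r(qp)\sum_{i=1}^N\bigl(p-p(i,\pi(i))\bigr).
\]
\end{lemma}

\begin{proof}
The function $\chi(x)=r(x)-\dot r(qp)\,x$ is concave and is maximized at $qp$, so it is
nondecreasing on $[0,qp]$. Consequently, $\bar\chi(k)=\chi(p\min\{k,q\})$ is concave in $k$. If
$\pi$ gives arm $a$ exactly $n_a$ users and load $S_a\le n_ap$, then $\chi(S_a)\le\bar\chi(n_a)$.
Among nonnegative integers with sum $N$, the sum $\sum_a\bar\chi(n_a)$ is maximized by the balanced
counts $n_a^\circ$ of $\pi^\circ$. Since $n_a^\circ\le q$,
\[
f_t(\pi)-\dot r(qp)\sum_ip(i,\pi(i))=\sum_a\chi(S_a)\le\sum_a\chi(n_a^\circ p)
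=f_t(\pi^\circ)-\dot r(qp)Np.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $v=\dot\mu(z)$, $n=\lfloor T/(d-1)\rfloor\ge T/(2(d-1))$, and $h=(8vNn)^{-1/2}$. The hypothesis
gives $h^{-2}\ge4vNT/d\ge16R^2+28d/D^2$, so $h\le1/(4R)$ and $h\sqrt d\le D/5$. Let
$e_1,\dots,e_d$ be the standard basis. For $\sigma\in\{\pm1\}^{d-1}$, define
\[
\theta_\sigma=\sqrt2\Bigl((z-h)e_1+h\sum_{j=1}^{d-1}\sigma_je_{j+1}\Bigr),\qquad
\text{so that}\quad\|\theta_\sigma\|_2\le\sqrt2\,(|z|+h\sqrt d)\le D.
\]
Split the first $(d-1)n$ rounds into $d-1$ blocks of length $n$, and use zero features in the
remaining rounds. Let $a_i^{+}\equiv i$ and $a_i^{-}\equiv i+1\pmod K$, which are distinct arms. In
block $j$, user $i$ has the feature $(e_1\pm e_{j+1})/\sqrt2$ at arm $a_i^\pm$ and the feature
$e_1/\sqrt2$ at all other arms.

Under $\theta_\sigma$, the natural parameter of user $i$ in block $j$ is $z$ at arm
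$a_i^{\sigma_j}$, and it is $z-h$ or $z-2h$ at every other arm. By \eqref{eq:ratio}, we have
$v/2\le\dot\mu\le2v$ on $[z-2h,z]$. The allocation $i\mapsto a_i^{\sigma_j}$ is balanced. By
Lemma~\ref{lem:linear}, the regret of a round $t$ in block $j$ is at least
\[
\dot r(q\mu(z))\cdot\frac{vh}2\cdot\bigl|\{i:\pi_t(i)\ne a_i^{\sigma_j}\}\bigr|.
\]

Let $\P_+$ and $\P_-$ be the laws of the interaction under two sign vectors that have
$\sigma_j=+1$ and $\sigma_j=-1$ and agree elsewhere. Only the $Nn$ observations in block $j$ have
different conditional laws. For $z',z''\in[z-2h,z]$,
\[
\mathrm{KL}(P_{z'}\|P_{z''})=m(z'')-m(z')-\mu(z')(z''-z')\le4vh^2.
\]
The chain rule gives $\mathrm{KL}(\P_+\|\P_-)\le4vh^2Nn=1/2$. By Pinsker's inequality, the total
variation distance is at most $1/2$. Hence, for every user $i$ and every round $t$ in block $j$,
\[
\P_+(\pi_t(i)\ne a_i^+)+\P_-(\pi_t(i)\ne a_i^-)
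\ge\P_+(\pi_t(i)\ne a_i^+)+\P_-(\pi_t(i)=a_i^+)\ge\tfrac12 .
\]
For uniformly random $\sigma$, each user is thus misassigned with probability at least $1/4$ in
each round of each block. Therefore some $\sigma$ satisfies
\[
\E[\cR_T]\ge\dot r(q\mu(z))\,\frac{(d-1)nNvh}8
=\dot r(q\mu(z))\,\frac{\sqrt{vN(d-1)^2n}}{8\sqrt8}.
\]
The theorem follows from $(d-1)^2n\ge dT/4$ and $16\sqrt8<46$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Take $R=1$, and choose $z$ with $\mu(z)=p_0/2$. Then $|z|\le\log(2/p_0)\le D/2$,
$\dot\mu(z)\ge p_0/4$, and $\dot r(q\mu(z))\ge\dot r(qp_0)$. Since $D\ge2\log2$ and $d\ge2$, we
have $4d+7d^2/D^2\le6d^2\le\dot\mu(z)NT$. Theorem~\ref{thm:lower} gives the lower bound
$\frac1{46}\sqrt{d\Lambda T/8}\ge\frac1{131}\sqrt{d\Lambda T}$.

For the upper bound, apply Theorem~\ref{thm:main} with an exact oracle, $\delta=1/T$, and
$\cV\le2\Lambda$. The failure event contributes at most $\Delta$ to the expected regret. The last
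condition on $T$ ensures that $d\Delta+\km^{-1}\rho d^2\le\sqrt{d\Lambda T}$.
\end{proof}

\end{document}
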